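# A short proof of the limit theorem for re-weighting estimators of finite mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonhomme, Jochmans, and Robin estimate expectations under the components of a finite mixture by re-weighting three or more conditionally independent and identically distributed measurements. This paper gives a short, self-contained proof of their identification and asymptotic-normality theorems, for a known number of components and under their rank and second-moment conditions. The proof consists of one elementary perturbation bound and one exact quadratic identity. It differentiates no eigenvectors and does not need their assumption of simple eigenvalues. The influence function reduces to a single weighted average, which we show to equal their expression when that assumption holds.

**Keywords:** finite mixture, influence function, joint diagonalization, Rayleigh quotient.

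## 1. Introduction

Repeated measurements make it possible to learn the components of a finite mixture without specifying their functional form. Identification results of this kind are due to Hettmansperger and Thomas (2000), Hall and Zhou (2003), and Allman, Matias, and Rhodes (2009), among others.

Bonhomme, Jochmans, and Robin (2016a), henceforth BJR, turned identification into a method of inference. Their Theorem 1 writes an expectation under a component as a weighted expectation under the observed distribution. The weights come from whitening a set of moment matrices and diagonalizing them jointly, as in Cardoso and Souloumiac (1993); see also Anandkumar, Ge, Hsu, Kakade, and Telgarsky (2014). Their main result, Theorem 2, states that the sample version of this weighted expectation is asymptotically normal.

BJR reach Theorem 2 by linearizing each stage of the computation: the whitening matrix, the whitened moments, their joint diagonalizer, and finally the weights. This requires the derivative of an eigendecomposition, for which they assume simple eigenvalues, as well as distribution theory for approximate joint diagonalization. We know of no other proof.[1]

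The purpose of this paper is to prove both theorems without these linearizations. The estimator is a Rayleigh quotient, and its population counterpart is stationary at the vector that defines the true weights. Error in that vector therefore matters only to second order, so a convergence rate is all we need from the first step. We obtain the rate by evaluating the diagonalization criterion at a single trial point. The same bound, with the error set to zero, gives identification.

We keep the model, the estimator, and the rank and moment conditions of BJR, and drop their condition on the eigenvalues. The only outside results we use are the spectral and singular-value decompositions, Weyl's inequality, and the classical limit theorems for sample means.

The ingredients have precedents. Stationarity of Rayleigh quotients is classical (Parlett 1998). For related results on joint eigenvalues, see Bonhomme, Jochmans, and Robin (2016b, Theorem 6) and He, Kressner, and Plestenjak (2024). Perturbations of joint diagonalizers are studied by Cardoso (1994), Afsari (2008), and Cai and Li (2017). Our Lemma 1 is a bound of this type, for which the rank condition permits a very short proof.

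Insensitivity to a first step is orthogonality in the sense of Neyman (1959). In latent-class models, Zhou and Tchetgen Tchetgen (2024), Egami and Shin (2026), and Guo, Ghassami, Shpitser, and Ogburn (2026) design estimators with this property, using functions of the measurements that are conditionally unbiased for class membership. Our observation is that the estimator of BJR already has the property, and that this removes most of the work from its analysis.

Section 2 proves the perturbation bound and deduces identification. Section 3 proves the limit theorem and verifies that its variance is the one given by BJR.

[1] Numbering and formulas attributed to BJR refer to their manuscript of July 22, 2014. The description of their proof is based on its Section 3.2. They defer the details to a supplement, which we have not consulted.

## 2. Identification

Suppose that $M\ge 3$ measurements have joint distribution function

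$$F(x_1,\ldots,x_M)=\sum_{k=1}^K\omega_k\prod_{m=1}^M F_k(x_m), \tag{2.1}$$

where $K$ is known and all $\omega_k>0$. Write $\mathbb E_k[g]\equiv\int g\,\mathrm dF_k$. Integrability will refer to the marginal distribution $\sum_k\omega_kF_k$, and so is equivalent to integrability under every $F_k$. The norm $\|\cdot\|$ is the Frobenius norm.

Fix a vector $\chi=(\chi_1,\ldots,\chi_I)'$ of integrable functions. Let $B=(b_{ik})$ be the $I\times K$ matrix with columns $b_k\equiv\mathbb E_k[\chi]$.

**ASSUMPTION 1 (RANK).** *The vectors $b_1,\ldots,b_K$ are linearly independent.*

Put $c_k\equiv\sqrt{\omega_k}\,b_k$, and define

$$C\equiv(c_1,\ldots,c_K),\qquad P=(p_1,\ldots,p_K)\equiv C(C'C)^{-1}.$$

Then $C'P=\mathrm I_K$, and $PC'$ is the orthogonal projection on the column space of $C$. For an integrable scalar function $g$, the model gives

$$A[g]\equiv\mathbb E[\chi(x_1)\chi(x_2)'g(x_3)]=\sum_{l=1}^K\mathbb E_l[g]\,c_lc_l',$$

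and therefore

$$A[g]\,p_k=\mathbb E_k[g]\,c_k. \tag{2.2}$$

Two special cases of $A[g]$ are

$$A\equiv A[1]=CC',\qquad A_i\equiv A[\chi_i]=CD_iC',$$

where $D_i\equiv\mathrm{diag}[b_{i1},\ldots,b_{iK}]$.

The procedure of BJR takes as input symmetric matrices $\widehat A,\widehat A_1,\ldots,\widehat A_I$ that approximate $A,A_1,\ldots,A_I$. In this section the inputs are non-random. Let the diagonal matrix $\widehat\Lambda_K$ hold the $K$ largest eigenvalues of $\widehat A$, and let the columns of $\widehat V_K$ be corresponding orthonormal eigenvectors. When these eigenvalues are positive, set $\widehat W\equiv\widehat\Lambda_K^{-1/2}\widehat V_K'$ and choose

$$\widehat U\in\arg\min_{U\in\mathcal U}\sum_{i=1}^I\big\|\mathrm{offdiag}\big(U'\widehat W\widehat A_i\widehat W'U\big)\big\|^2. \tag{2.3}$$

Here $\mathcal U$ is the compact set of $K\times K$ orthonormal matrices, and offdiag sets the diagonal of a matrix to zero.

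Only the product $\widehat P=(\widehat p_1,\ldots,\widehat p_K)\equiv\widehat W'\widehat U$ will enter the weights. Since $\widehat A\widehat W'=\widehat W'\widehat\Lambda_K$ and $\widehat W\widehat W'=\widehat\Lambda_K^{-1}$, it satisfies

$$\widehat P'\widehat A\widehat P=\mathrm I_K,\qquad \widehat P=\widehat A\,\widehat P\widehat P'\widehat P. \tag{2.4}$$

The next lemma contains everything else that we need to know about the procedure.

**LEMMA 1 (STABILITY).** *Under Assumption 1 there are positive constants $\varepsilon_0$ and $L$, depending only on $B$ and the $\omega_k$, with the following property. If*

$$\varepsilon\equiv\|\widehat A-A\|+\sum_{i=1}^I\|\widehat A_i-A_i\|\le\varepsilon_0,$$

*then the procedure is well defined and, for every choice of $\widehat V_K$ and $\widehat U$,*

$$\|\widehat P-P\|\le L\varepsilon$$

*after the columns of $\widehat U$ have been suitably ordered and signed.*

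In the proof, $\varepsilon$ is taken small, and the constants in $O(\cdot)$ depend only on $B$ and the $\omega_k$.

We begin by finding a trial point for (2.3). Weyl's inequality says that the $j$th largest eigenvalues of two symmetric matrices differ by at most the norm of their difference (Horn and Johnson 2013, Section 4.3). As $A$ has $K$ positive eigenvalues, $\widehat W$ and $\widehat P$ exist and are $O(1)$. Hence

$$(\widehat WC)(\widehat WC)'=\widehat WA\widehat W'=\mathrm I_K+O(\varepsilon),$$

so the singular values of the square matrix $\widehat WC$ are $1+O(\varepsilon)$. Replacing them by one in its singular-value decomposition produces a matrix $Q\in\mathcal U$ with

$$\widehat WC=Q+O(\varepsilon),\qquad\text{and so}\qquad \widehat W\widehat A_i\widehat W'=QD_iQ'+O(\varepsilon).$$

The criterion in (2.3) is thus $O(\varepsilon^2)$ at $Q$, and it is no larger at $\widehat U$. In terms of the orthonormal matrix $R=(r_1,\ldots,r_K)\equiv\widehat U'Q$, this gives

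$$\sum_{l=1}^K b_{il}\,\mathrm{offdiag}(r_lr_l')=\mathrm{offdiag}(RD_iR')=O(\varepsilon),\qquad i=1,\ldots,I.$$

Because $B$ has a left inverse, $\mathrm{offdiag}(r_lr_l')=O(\varepsilon)$ for each $l$. In words, the product of any two different entries of $r_l$ is $O(\varepsilon)$.

The unit vector $r_l$ has an entry of modulus at least $K^{-1/2}$. Its other entries must then be $O(\varepsilon)$, and the large one must be $\pm1+O(\varepsilon)$. Since the $r_l$ are mutually orthogonal, their large entries lie in different rows. Ordering and signing the columns of $\widehat U$ does the same to the rows of $R$, so we can arrange that

$$\widehat P'C=R+O(\varepsilon)=\mathrm I_K+O(\varepsilon).$$

Finally, $(\mathrm I_I-PC')A=0$, so the second identity in (2.4) yields $(\mathrm I_I-PC')\widehat P=O(\varepsilon)$. Therefore

$$\widehat P=PC'\widehat P+O(\varepsilon)=P+O(\varepsilon),$$

and the lemma is proved. ∎

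Identification is the case $\varepsilon=0$. Let $W$ and $U=(u_1,\ldots,u_K)$ be the output of the procedure when its inputs are $A,A_1,\ldots,A_I$. After ordering and signing, the proof above gives $Q=WC$ and $R=\mathrm I_K$, so that

$$U=WC,\qquad W'U=P. \tag{2.5}$$

The first equality is how BJR define $U$. Their weight function is consequently

$$\tau_k(x_1,x_2)\equiv u_k'W\chi(x_1)\chi(x_2)'W'u_k=p_k'\chi(x_1)\chi(x_2)'p_k,$$

which does not depend on the sign of $u_k$.

The inputs $A,A_1,\ldots,A_I$ are determined by $F$. Any other $K$-component representation of $F$ has the same rank-$K$ matrix $A$, so it also satisfies Assumption 1 and is covered by the lemma. Thus $F$ determines $\tau_1,\ldots,\tau_K$ up to their order. Premultiplying (2.2) by $p_k'$ gives $p_k'A[g]p_k=\mathbb E_k[g]$, which proves the first theorem of BJR.

**THEOREM 1 (IDENTIFICATION).** *In model (2.1) under Assumption 1, every integrable function $\varphi$ satisfies*

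$$\mathbb E_k[\varphi]=\mathbb E[\tau_k(x_1,x_2)\,\varphi(x_3)].$$

*These expectations are identified up to one relabelling of the components, common to all $\varphi$.*

Taking $\varphi$ to be an indicator, and noting that $\mathbb E[\chi(x_1)]=\sum_l\sqrt{\omega_l}\,c_l$, we recover the whole model.

**COROLLARY 1 (DISTRIBUTIONS AND PROPORTIONS).** *Under the same conditions,*

$$F_k(x)=\mathbb E[\tau_k(x_1,x_2)\,1\{x_3\le x\}],\qquad \omega_k=\big(p_k'\,\mathbb E[\chi(x_1)]\big)^2$$

*are identified up to the same relabelling.*

## 3. Estimation

### 3.1. The estimator as a Rayleigh quotient

Let $(x_{n1},\ldots,x_{nM})$, $n=1,\ldots,N$, be independent draws from (2.1). For a scalar function $g$, define the symmetric matrices

$$S_n[g]\equiv\frac{(M-3)!}{M!}\sum_{(m_1,m_2,m_3)}\chi(x_{nm_1})\chi(x_{nm_2})'g(x_{nm_3}),\qquad \widehat A[g]\equiv\frac1N\sum_{n=1}^NS_n[g],$$

where the first sum runs over ordered triples of distinct indices. Both matrices are linear in $g$ and have expectation $A[g]$.

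BJR run the procedure of Section 2 on $\widehat A\equiv\widehat A[1]$ and $\widehat A_i\equiv\widehat A[\chi_i]$.[2] With $\widehat\tau_k(x_1,x_2)\equiv\widehat p_k'\chi(x_1)\chi(x_2)'\widehat p_k$, their estimator of the vector $\theta_0\equiv\mathbb E_k[\varphi]$ is

$$\widehat\theta\equiv\frac1N\frac{(M-3)!}{M!}\sum_{n=1}^N\sum_{(m_1,m_2,m_3)}\widehat\tau_k(x_{nm_1},x_{nm_2})\,\varphi(x_{nm_3}).$$

For scalar $\varphi$, the first identity in (2.4) shows that

$$\widehat\theta=\widehat p_k'\widehat A[\varphi]\,\widehat p_k,\qquad 1=\widehat p_k'\widehat A[1]\,\widehat p_k. \tag{3.1}$$

So $\widehat\theta$ is the Rayleigh quotient of $\widehat A[\varphi]$ relative to $\widehat A[1]$, evaluated at $\widehat p_k$.

As in BJR, results hold up to labelling. We order and sign the columns of $\widehat U$ so as to minimize $\|\widehat P-P\|$. The signs have no effect on $\widehat\theta$.

[2] They write $\widehat A$ as an average over ordered pairs, which is the same matrix. Any measurable choice of $\widehat V_K$ and $\widehat U$ is allowed. If $\widehat A$ has fewer than $K$ positive eigenvalues, the estimator may be defined arbitrarily; under the conditions below, the probability of this event tends to zero.

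### 3.2. Large-sample theory

We use the moment condition of BJR.

**ASSUMPTION 2 (MOMENTS).** *$\mathbb E[\|\chi(x_1)\|^2]$ is finite.*

For square-integrable $g$, conditional independence gives

$$\mathbb E\big[\|\chi(x_1)\chi(x_2)'g(x_3)\|^2\big]=\sum_{l=1}^K\omega_l\,\big(\mathbb E_l[\|\chi\|^2]\big)^2\,\mathbb E_l[g^2]<\infty.$$

Hence $S_n[g]$ has finite second moments, and $\widehat A[g]-A[g]=O_P(N^{-1/2})$. Applying this to $g=1,\chi_1,\ldots,\chi_I$ and using Lemma 1, we obtain

$$\delta\equiv\widehat p_k-p_k=O_P(N^{-1/2}).$$

Now let $\varphi$ be scalar and square integrable, and take $g\equiv\varphi-\theta_0$. By (3.1), $\widehat\theta-\theta_0=\widehat p_k'\widehat A[g]\widehat p_k$. By (2.2), $A[g]p_k=0$, because $\mathbb E_k[g]=0$. Substituting $\widehat p_k=p_k+\delta$ therefore gives the exact identity

$$\widehat\theta-\theta_0=p_k'\widehat A[g]\,p_k+2\,\delta'\big(\widehat A[g]-A[g]\big)p_k+\delta'\widehat A[g]\,\delta. \tag{3.2}$$

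The last two terms are $O_P(N^{-1})$. The first is the sample mean of $p_k'S_n[g]p_k$, that is, of

$$\zeta_n\equiv\frac{(M-3)!}{M!}\sum_{(m_1,m_2,m_3)}\tau_k(x_{nm_1},x_{nm_2})\,\big(\varphi(x_{nm_3})-\theta_0\big).$$

The $\zeta_n$ are independent and identically distributed, with mean $p_k'A[g]p_k=0$ and finite variance. For vector-valued $\varphi$, (3.2) holds coordinate by coordinate. The multivariate central limit theorem now completes the proof of the main result.

**THEOREM 2 (ASYMPTOTIC DISTRIBUTION).** *Consider random sampling from (2.1) under Assumptions 1 and 2, with components labelled as in Section 3.1. If $\mathbb E[\|\varphi(x_1)\|^2]<\infty$, then, as $N\to\infty$,*

$$\widehat\theta-\theta_0=\frac1N\sum_{n=1}^N\zeta_n+O_P(N^{-1}),\qquad \sqrt N(\widehat\theta-\theta_0)\xrightarrow{L}\mathcal N(0,\mathscr V),$$

*where $\mathscr V\equiv\mathbb E[\zeta_n\zeta_n']$.*

### 3.3. The original form of the variance

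BJR express the asymptotic variance differently, and under one more condition. To recover their statement in full, we check that their formula reduces to ours. The proof of Theorem 2 does not depend on this check.

**ASSUMPTION 3 (EIGENVALUES).** *The $K$ positive eigenvalues of $A$ are distinct.*

Write $A=V\Lambda V'$, with $V=(v_1,\ldots,v_I)$ orthonormal and $\Lambda=\mathrm{diag}[\lambda_1,\ldots,\lambda_K,0,\ldots,0]$, so that $W$ has rows $w_l'\equiv v_l'/\sqrt{\lambda_l}$. Let $\Lambda_K\equiv\mathrm{diag}[\lambda_1,\ldots,\lambda_K]$, and let $e_j$ denote the $j$th coordinate vector of the appropriate dimension. For square matrices $X$ and $Y$, put $X\ominus Y\equiv X\otimes\mathrm I-\mathrm I\otimes Y$. Columnwise and rowwise Kronecker products are written $\overset{\rm col}{\otimes}$ and $\overset{\rm row}{\otimes}$.

The variance in BJR is the covariance matrix of

$$\zeta_n^*\equiv\vartheta_0(e_k'\otimes\mathrm I_I)\,\iota_n+\frac{(M-3)!}{M!}\sum_{(m_1,m_2,m_3)}\tau_k(x_{nm_1},x_{nm_2})\,\varphi(x_{nm_3})-\theta_0.$$

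With $\Delta_n\equiv S_n[1]-A$, its ingredients are

$$\begin{aligned}
\vartheta_0&\equiv2\,\mathbb E[\varphi(x_3)\,u_k'W\chi(x_1)\chi(x_2)'],\\
\iota_n&\equiv(U'\otimes\mathrm I_I)\,J_{W'}\,\mathrm{vec}\,\Delta_n+(\mathrm I_K\otimes W')\,J_U\psi_n,\\
J_{W'}&\equiv(\mathrm I_K\otimes V)(\Lambda_K\ominus\Lambda)^+(W\otimes V')-\tfrac12(\mathrm I_K\overset{\rm col}{\otimes}W')(W\overset{\rm row}{\otimes}W),\\
J_U&\equiv-(\mathrm I_K\otimes U)\Big(\sum_{i=1}^I(D_i\ominus D_i)^2\Big)^+(D_1\ominus D_1,\ldots,D_I\ominus D_I)(\mathrm I_I\otimes U'\otimes U').
\end{aligned}$$

The superscript $+$ denotes the Moore–Penrose inverse. The vector $\psi_n$ is their influence function for the whitened moments, and its form will not matter.[3]

**PROPOSITION 1 (EQUIVALENCE).** *Under the conditions of Theorem 2 and Assumption 3, $\zeta_n^*=\zeta_n$.*

To prove this, note first that (2.2) and (2.5) give $\vartheta_0=2\theta_0c_k'$. The first term of $\zeta_n^*$ is thus $2\theta_0(e_k'\otimes c_k')\iota_n$. Since $p_k'Ap_k=1$, the remaining terms add up to $\zeta_n+\theta_0\,p_k'\Delta_np_k$. So it is enough to show that

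$$(e_k'\otimes c_k')\,\iota_n=-\tfrac12\,p_k'\Delta_np_k. \tag{3.3}$$

The term in $J_U$ contributes nothing. Indeed, $Wc_k=u_k$ implies

$$(e_k'\otimes c_k')(\mathrm I_K\otimes W')(\mathrm I_K\otimes U)=e_k'\otimes e_k'.$$

This vector selects a zero row of the diagonal matrix $\sum_i(D_i\ominus D_i)^2$, and hence a zero row of its Moore–Penrose inverse.

For the term in $J_{W'}$, write $u_k=(z_1,\ldots,z_K)'$ and let $h_{jl}\equiv w_j'\Delta_nw_l=h_{lj}$. We have $c_k'v_j=\sqrt{\lambda_j}\,z_j$ for $j\le K$, and $c_k'v_j=0$ for $j>K$. Only the positions $e_l\otimes e_j$ with $j,l\le K$ therefore contribute. At such a position:

- the vector $u_k'\otimes c_k'V$ has entry $\sqrt{\lambda_j}\,z_jz_l$;
- the vector $(W\otimes V')\,\mathrm{vec}\,\Delta_n$ has entry $\sqrt{\lambda_j}\,h_{jl}$;
- the diagonal matrix $(\Lambda_K\ominus\Lambda)^+$ has entry $1/(\lambda_l-\lambda_j)$ if $j\ne l$, and zero if $j=l$.

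The second part of $J_{W'}$ sends $\mathrm{vec}\,\Delta_n$ to $-\frac12\sum_lh_{ll}\,e_l\otimes w_l$. Altogether,

$$(e_k'\otimes c_k')\,\iota_n=\sum_{j\ne l}\frac{\lambda_j}{\lambda_l-\lambda_j}\,z_jz_lh_{jl}-\frac12\sum_lz_l^2h_{ll}=-\frac12\sum_{j,l}z_jz_lh_{jl},$$

because the coefficients of the pairs $(j,l)$ and $(l,j)$ sum to $-1$. As $\sum_lz_lw_l=W'u_k=p_k$, this is (3.3). ∎

Theorem 2 and Proposition 1 together give Theorem 2 of BJR, including its variance formula.

[3] In their display for $\iota_n$, BJR write $\gamma_n$ where we write $J_U\psi_n$. The symbol is not defined in their main text. We read it as the influence function of $\widehat U$, which they state to be $J_U\psi_n$. We have also applied iterated expectations to their definition of $\vartheta_0$.

### 3.4. Extensions

Two practical consequences follow under the conditions of Theorem 2.

#### 3.4.1. Standard errors

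Let $\widehat\zeta_n$ be $\zeta_n$ with $\widehat\tau_k$ and $\widehat\theta$ in place of $\tau_k$ and $\theta_0$. Each entry of $N^{-1}\sum_n\widehat\zeta_n\widehat\zeta_n'$ is a polynomial in $(\widehat p_k,\widehat\theta)$. Its coefficients are sample means of products of two square-integrable variables, and so obey the law of large numbers. Since $\widehat p_k$ and $\widehat\theta$ are consistent, $N^{-1}\sum_n\widehat\zeta_n\widehat\zeta_n'$ converges in probability to $\mathscr V$. No Jacobian has to be computed.

#### 3.4.2. Inexact diagonalization

A numerical routine may miss the global minimum in (2.3). Suppose that it returns a matrix in $\mathcal U$ at which the criterion equals $\eta^2$, with $\eta\ge0$. The identities (2.4) still hold, and the proof of Lemma 1 goes through with $\varepsilon+\eta$ in place of $\varepsilon$. If $\eta=o_P(N^{-1/4})$, then $\delta=o_P(N^{-1/4})$, and the last two terms of (3.2) are $o_P(N^{-1/2})$. The normal limit in Theorem 2 is then unchanged.
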